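\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{booktabs,float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ba}{{\mathbf{a}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\bp}{{\mathbf{p}}}
\newcommand{\bq}{{\mathbf{q}}}
\newcommand{\bt}{{\mathbf{t}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
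\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{The Price of Short Lists: Bias Estimation Below List Size $d+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that estimates the biases of $d$ coins to $\ell_\infty$ error $\eps$ cannot confine its output to a list of $k\le d$ answers on every bias vector. We ask how many tosses it needs in order to do so on all but a $\rho$ fraction of the bias vectors, or on every bias vector for all but a $\rho$ fraction of shared seeds. The case $k=1$ is essentially $\rho$-replicability, and at $k=d+1$ the exceptions can be removed altogether. We treat the whole range between them.

For every $1\le k\le d$ and failure probability $\delta\le\frac1{4k}$, we show that the non-adaptive sample complexity is $\widetilde\Theta\bigl(\frac{d^2}{\eps^2\rho^{2/k}}\bigr)$, where only logarithms of $k/\delta$ are hidden. Adaptive algorithms need $\widetilde\Omega\bigl(\frac{d^2}{\eps^2}\bigl(1+\frac{1}{k\rho^{2/k}}\bigr)\bigr)$ tosses, and we match this bound for all sufficiently small $\rho$. Thus adaptivity can save a factor of $k$ and no more, up to logarithms. For $d\ge2$ it also follows that three is the smallest list size achievable for almost every seed with a bounded expected number of tosses.
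\end{abstract}

\section{Introduction}
Two runs of a statistical algorithm see different samples and usually return different answers. There are two well studied ways to limit this. In \emph{$\rho$-replicability} \cite{ILPS22}, the runs share a random seed and must agree except with probability $\rho$. In \emph{list replicability} \cite{DPVV23,CMY23}, nothing is shared, and the answer must fall with high probability in a list of $k$ correct answers determined by the distribution.

Estimating the biases of $d$ coins to $\ell_\infty$ error $\eps$ is the standard test case for both notions. Up to logarithms, non-adaptive $\rho$-replicable estimation takes $d^2/(\eps^2\rho^2)$ tosses \cite{HIK24}. Chen, Bastan, Pavan and Vinodchandran \cite{CBPV26} recently showed that lists of size $k\in[d+1,2^d]$ take $d^2/(\eps^2\log k)$ tosses, again up to logarithms. Their tradeoff starts at $d+1$ because a shorter list must fail on some bias vector \cite{DPVV23}.

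This obstruction, like the lower bound of \cite{CBPV26}, comes from a Sperner-type lemma that produces a single hard bias vector. It does not say whether hard vectors are common. If they can be made very rare at a moderate cost, then a list of size $10$ may serve nearly as well as a list of size $d+1$. This leads to the question that we study.
\begin{center}
\textit{For $k\le d$, how many tosses are needed to be $k$-list replicable\\ on all but a $\rho$ fraction of the bias vectors?}
\end{center}

The answer is $d^2/(\eps^2\rho^{2/k})$, up to logarithmic factors in $k$, $1/\rho$ and the inverse failure probability. For constant list size and small constant failure probability, it is exact up to a constant factor. Put differently, \emph{with $N\gg d^2/\eps^2$ tosses, each additional list element multiplies the fraction of exceptions by about $d/(\eps\sqrt N)$}. This continues up to $k=d$, after which the fraction drops to zero.

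A closer look shows that the answer depends on how tosses may be allocated to coins. If the allocation is fixed in advance, $d^2/(\eps^2\rho^{2/k})$ is correct with no logarithmic loss in $1/\rho$. Otherwise, for small $\rho$, the correct answer is smaller by a factor of $k$. In the lower bound this factor enters through Hadamard's determinant inequality, and we give an algorithm showing that it cannot be removed.

\section{Related Works}

\paragraph{List replicability.}
The threshold $d+1$ is due to \cite{DPVV23}. The closest work to ours is \cite{CBPV26}, which combines the neighborhood Sperner/KKM lemma \cite{VDP23} with a change of measure, and gives an adaptive algorithm based on one shifted grid. The number of shared random bits needed for replicability is related to list size in \cite{DPVV23,HM25}. We instead leave the seed unrestricted and trade list size against samples. We know of no earlier sample complexity tradeoff for $2\le k\le d$.

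\paragraph{$\rho$-replicability.}
For $k=1$, our non-adaptive bounds recover those of \cite{HIK24}, which relates replicable estimation to tilings of small surface area. Related lower bounds are known for the composition of replicable algorithms at constant $\rho$ \cite{BBE26} and for replicable bandits \cite{DB26}. The latter integrates by parts over a cube of instances and controls derivatives through scores. It is close in spirit to our first-order inequality \eqref{eq:trace}. Longer lists require minors of order $k$.

\paragraph{Geometry and techniques.}
Mirzakhani and Vondr\'ak \cite{MV16} bound the size of the set where two colors meet in a Sperner partition of the simplex. Integrating a Jacobian is a classical route to Brouwer's theorem \cite{Rog80}. Lemma~\ref{lem:sens} is a version of the bounds on the Fisher information of a quantized sample in \cite{BHO20}, and Lemma~\ref{lem:det} adapts the classical estimates for the coefficients of a Fredholm determinant \cite{Gro56}. Our random coloring is a lattice version of the spherical cubes of \cite{KORW08}, and uses correlated sampling \cite{KT02}. Keeping the frequent outputs of repeated runs is standard \cite{ILPS22,CMY23}, so the non-adaptive algorithm is a short combination of known ideas. Our main contributions are the lower bounds and the adaptive algorithm.

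\section{Preliminaries}

\subsection{Notation}
Vectors are bold and their coordinates are not. Distances are in $\ell_\infty$ unless another norm is shown, and ``$\eps$-close'' means at distance at most $\eps$. The Jacobian matrix of $\psi$ is $D\psi$. For a square matrix $A$, let $e_j(A)$ be the sum of its $j\times j$ principal minors, with $e_0(A)=1$. Thus $e_1$ is the trace and $\det(\mathrm{Id}+tA)=\sum_je_j(A)t^j$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In our own results, a tilde hides powers of $\log(k/\delta)$ only.

\subsection{Sampling Algorithms}
An algorithm has access to $d$ coins with unknown biases $\bp\in[0,1]^d$. At time $t$ it selects a coin $I_t$ and observes a fresh toss $X_t\in\{0,1\}$. After at most $N$ tosses it returns $Y\in\R^d\cup\{\bot\}$. It may use private randomness, which is redrawn in each run. It may also have a random \emph{seed} $s$, which is shared between runs. We write $\calA_s$ for the seedless algorithm obtained by fixing the seed. All algorithms are measurable.

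As in \cite{CBPV26}, an algorithm is \emph{non-adaptive} if the number $N_i$ of tosses of each coin $i$ is fixed in advance. We allow the $N_i$ to depend on the seed, but not on the tosses or the private randomness.

\subsection{List Replicability with Exceptions}
\begin{definition}
Fix $k,\eps,\delta$. A vector $\bp$ is \emph{good} for a seedless algorithm if there is a set $L$ of at most $k$ vectors, each $\eps$-close to $\bp$, with $\Pr_\bp(Y\in L)\ge1-\delta$. Otherwise $\bp$ is \emph{exceptional}.
\begin{enumerate}
\item A seedless algorithm is \emph{$(k,\eps,\delta,\rho)$-list replicable on average} if its exceptional vectors form a set of volume at most $\rho$.
\item A seeded algorithm $\calA$ is \emph{$(k,\eps,\delta,\rho)$-list replicable} if $\Pr_s(\bp\text{ is exceptional for }\calA_s)\le\rho$ for every $\bp\in[0,1]^d$.
\end{enumerate}
\end{definition}

If $\calA$ has the second property, then by Fubini's theorem some $\calA_s$ has the first. We prove lower bounds for the first notion and upper bounds for the second, so each bound applies to both.

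The case $k=1$ corresponds to $\rho$-replicability. Two runs of a $(1,\eps,\delta,\rho)$-list replicable algorithm with the same seed disagree with probability at most $\rho+2\delta$. Conversely, suppose a $\rho$-replicable algorithm is $\eps$-accurate with probability at least $1-\rho$. By Markov's inequality, for all but a $4\rho$ fraction of seeds some output has probability at least $3/4$. That output is inaccurate for at most a $4\rho/3$ fraction of seeds. Hence the algorithm is $(1,\eps,\frac14,6\rho)$-list replicable.

\section{Contributions}
Our lower bounds are proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d$, $\eps,\rho\in(0,\frac18]$ and $\delta\in(0,\frac1{4k}]$. Every algorithm that is $(k,\eps,\delta,\rho)$-list replicable on average has
\[N=\Omega\left(\frac{d^2}{\eps^2\log 2k}\left(1+\frac1{k\rho^{2/k}}\right)\right).\]
If it is non-adaptive, then $N=\Omega\left(\dfrac{d^2}{\eps^2\rho^{2/k}\log 2k}\right)$.
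\end{theorem}

A condition of the form $\delta=O(1/k)$ is necessary. Deleting the least likely element of a list of size $k+1$ loses probability at most $\frac1{k+1}$, so for $\delta>\frac1{k+1}$ one can use an algorithm designed for list size $k+1$.

The matching algorithms are given in Section~\ref{sec:upper}. We do not address their running time.

\begin{theorem}\label{thm:nonadaptive}
Let $1\le k\le d$ and $\eps,\delta,\rho\in(0,\frac12]$. There is a non-adaptive $(k,\eps,\delta,\rho)$-list replicable algorithm with
$N=O\left(\dfrac{d^2}{\eps^2\rho^{2/k}}\log\dfrac k\delta\right)$.
\end{theorem}

\begin{theorem}\label{thm:adaptive}
For every $d$ there is $\rho_0(d)>0$ with the following property. Let $1\le k\le d$, $\eps,\delta\in(0,\frac12]$ and $0<\rho\le\rho_0(d)$. There is a $(k,\eps,\delta,\rho)$-list replicable algorithm with
$N=O\left(\dfrac{d^2}{k\,\eps^2\rho^{2/k}}\log\dfrac k\delta\log\dfrac1\delta\right)$.
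\end{theorem}

For $\delta=\frac1{4k}$ and small $\rho$, adaptivity therefore saves a factor of $\Omega(k/\log^32k)$. For arbitrary $\rho$, Theorem~\ref{thm:nonadaptive} is within a factor $\widetilde O(\min\{k,\rho^{-2/k}\})$ of the adaptive lower bound. This minimum is $O(\log\frac1\rho)$, because $\rho^{-2/k}\le e^2$ when $k\ge\ln\frac1\rho$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llllc}
\toprule
Reference & List size & Exceptions & Sampling & Sample complexity\\
\midrule
\cite{HIK24} & $k=1$ & $\rho$ & non-adaptive & $d^2/(\eps^2\rho^2)$\\
This work & $1\le k\le d$ & $\rho\le1/8$ & non-adaptive & $d^2/(\eps^2\rho^{2/k})$\\
This work & $1\le k\le d$ & $\rho\le\rho_0(d)$ & adaptive & $d^2/(k\eps^2\rho^{2/k})$\\
\cite{CBPV26} & $d+1\le k\le2^d$ & none & adaptive & $d^2/(\eps^2\log k)$\\
\bottomrule
\end{tabular}
\caption{Matching upper and lower bounds, with logarithmic factors omitted.}
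\end{table}

Finally, one may drop the worst-case bound on the number of tosses and ask for $\rho=0$. Appendix~\ref{app:expected} shows that there is then a threshold at list size three.

\begin{theorem}\label{thm:expected}
Let $d\ge2$, $\eps\in(0,\frac18]$ and $\delta\in(0,\frac1{16}]$. There is a $(3,\eps,\delta,0)$-list replicable algorithm whose expected number of tosses, over the seed and the run, is $O\bigl(\frac{d^2}{\eps^2}\log\frac d\delta\bigr)$ for every $\bp$. Every $(2,\eps,\delta,0)$-list replicable algorithm has an infinite expected number of tosses when $\bp$ is uniform in $[0,1]^d$.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

\subsection{An Integral Form of Sperner's Lemma}
We use three standard facts about Lipschitz maps. They are differentiable almost everywhere. The derivative vanishes almost everywhere on any given level set. Finally, for a Lipschitz map $\varphi\colon[0,1]^j\to\R^j$, the integral of $\det D\varphi$ equals the integral over $\by\in\R^j$ of the Brouwer degree of $\varphi$ at $\by$ (see \cite{FG95}).

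\begin{lemma}\label{lem:degree}
Let $\psi\colon[0,1]^d\to[0,1]^d$ be Lipschitz, with $\psi_i(\bp)=p_i$ whenever $p_i\in\{0,1\}$. Then for $1\le j\le d$,
\[\int_{[0,1]^d}e_j(D\psi)=\binom dj.\]
\end{lemma}
\begin{proof}
Fix a set $I$ of $j$ coordinates and the values of all other coordinates. The map $\bp_I\mapsto\psi_I(\bp)$ sends $[0,1]^I$ into itself and each facet into itself. The straight-line homotopy to the identity therefore keeps the boundary in the boundary. So the degree is $1$ inside the cube and $0$ outside it, and the Jacobian determinant integrates to $1$. This determinant is the principal minor of $D\psi$ indexed by $I$. Now integrate over the other coordinates and sum over $I$.
\end{proof}

\subsection{Proof Overview}
Consider the mean output $\psi(\bp)=\EE_\bp[Y]$, and pretend that $\delta=0$. Since $\psi$ is close to the identity, Lemma~\ref{lem:degree} suggests that $e_k(D\psi)$ has average $\binom dk$. On good vectors, $\psi$ is a convex combination of $k$ outputs, so $D\psi$ has rank less than $k$ and $e_k(D\psi)=0$. The whole integral must come from the exceptional set. On the other hand, $N$ tosses limit how quickly output probabilities can change, which bounds $e_k(D\psi)$ pointwise. The exceptional set must therefore be large.

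Lemmas~\ref{lem:sens} and~\ref{lem:det} give the pointwise bound. In Section~\ref{sec:lowerproof} we modify the mean output to account for unlikely outputs, inaccurate outputs, and biases near $0$ or $1$.

\subsection{Sensitivity of Coin Tosses}
Write $\nabla'f(\bp)$ for the gradient of $f$ with coordinate $i$ replaced by zero whenever $p_i\notin[\frac14,\frac34]$. For a non-adaptive algorithm with $N\ge1$, let $Q$ be the diagonal matrix with entries $\sqrt{N_i+N/d}$.

\begin{lemma}\label{lem:sens}
For a seedless algorithm and an output $\by$, the function $f(\bp)=\Pr_\bp(Y=\by)$ is a polynomial. At every $\bp\in(0,1)^d$ with $f(\bp)>0$,
\[\norm{\nabla'f}_1\le4f\sqrt{N\ln(1/f)}.\]
If the algorithm is non-adaptive, then also $\norm{Q^{-1}\nabla'f}_2\le4f\sqrt{\ln(1/f)}$.
\end{lemma}
\begin{proof}
For fixed private randomness, the algorithm is a decision tree of depth at most $N$. So $f$ is an average of polynomials from a finite family. Let $\bv$ be supported on the coordinates with $p_i\in[\frac14,\frac34]$. Differentiating the probability of each leaf gives
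\[\langle\nabla f,\bv\rangle=f\cdot\EE_\bp[S\mid Y=\by],\qquad\text{where }S=\sum_tv_{I_t}\frac{X_t-p_{I_t}}{p_{I_t}(1-p_{I_t})}.\]
Given the past, term $t$ has mean zero and lies in an interval of length at most $\frac{16}3|v_{I_t}|$. Suppose that $\sum_tv_{I_t}^2\le V$ always holds. Applying Hoeffding's lemma at each step gives $\EE_\bp e^{\theta S}\le e^{4\theta^2V}$ for $\theta>0$, since $\frac18(\frac{16}3)^2<4$. By Jensen's inequality,
\[\theta\,\EE_\bp[S\mid Y=\by]\le\ln\EE_\bp[e^{\theta S}\mid Y=\by]\le4\theta^2V+\ln(1/f).\]
Optimizing over $\theta$ yields $\langle\nabla f,\bv\rangle\le4f\sqrt{V\ln(1/f)}$. For the first claim, take $\bv=\sign(\nabla'f)$ and $V=N$. For the second, take $\bv=Q^{-2}\nabla'f$ and $V=\norm{Q\bv}_2^2$.
\end{proof}

\subsection{Bounding the Principal Minors}
\begin{lemma}\label{lem:det}
Let $A=\sum_y\ba_y\bb_y^{\mathsf T}$ be a finite sum of $d\times d$ matrices, and let $\Delta$ be diagonal with entries in $[0,4]$.
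\begin{enumerate}
\item If $\sum_y\norm{\ba_y}_\infty\norm{\bb_y}_1\le\Lambda$, then $|e_k(A+\Delta)|\le(\sqrt k\,\Lambda+4d)^k/k!$.
\item If $\sum_y\norm{Q\ba_y}_2\norm{Q^{-1}\bb_y}_2\le\Lambda$ for a positive diagonal $Q$, then $|e_k(A+\Delta)|\le(\Lambda+4d)^k/k!$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the matrix with entries $\Gamma_{yz}=\langle\bb_y,\ba_z\rangle$. The identity $\det(\mathrm{Id}+tBC)=\det(\mathrm{Id}+tCB)$ gives $e_j(A)=e_j(\Gamma)$. Consider the principal minor of $\Gamma$ on a set $S$ of size $j\le k$.

In case 1 we have $|\Gamma_{yz}|\le\norm{\bb_y}_1\norm{\ba_z}_\infty$. By Hadamard's inequality, the minor has absolute value at most $j^{j/2}\prod_{y\in S}\norm{\ba_y}_\infty\norm{\bb_y}_1$. In case 2 the minor is the inner product of $\bigwedge_{y\in S}Q^{-1}\bb_y$ and $\bigwedge_{y\in S}Q\ba_y$, so its absolute value is at most $\prod_{y\in S}\norm{Q\ba_y}_2\norm{Q^{-1}\bb_y}_2$.

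Put $\Lambda'=\sqrt k\,\Lambda$ in case 1 and $\Lambda'=\Lambda$ in case 2. Nonnegative numbers $c_y$ satisfy $\sum_{|S|=j}\prod_{y\in S}c_y\le(\sum_yc_y)^j/j!$, so $|e_j(A)|\le(\Lambda')^j/j!$. The same bound holds for the matrix $A_{-T}$ obtained by deleting the rows and columns in a set $T$, since $A_{-T}$ satisfies the same hypothesis. Expanding in the entries of $\Delta$ gives
\[|e_k(A+\Delta)|=\Bigl|\sum_{|T|\le k}e_{k-|T|}(A_{-T})\prod_{i\in T}\Delta_{ii}\Bigr|\le\sum_{t=0}^k\frac{(\Lambda')^{k-t}}{(k-t)!}\cdot\frac{(4d)^t}{t!}=\frac{(\Lambda'+4d)^k}{k!}.\qedhere\]
\end{proof}

\subsection{\texorpdfstring{Lower Bound for Lists of Size $k\le d$}{Lower Bound for Short Lists}}\label{sec:lowerproof}
Fix an algorithm as in Theorem~\ref{thm:lower}. Let $f_\by(\bp)=\Pr_\bp(Y=\by)$ and $\tau=\frac1{4k}$. Let $\calY$ be the set of $\by\in\R^d$ with $f_\by(\bp)>\tau$ for some $\bp$. It is finite, because $f_\by(\bp)\le2^Nf_\by(\frac12,\ldots,\frac12)$. For $\by\in\calY$ define
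\[h_\by=\max\{f_\by-\tau,0\},\qquad Z=\max\Bigl\{\tfrac12,\sum_{\by\in\calY}h_\by\Bigr\},\qquad\lambda_\by=\frac{h_\by}Z.\]
The weights $\lambda_\by$ are nonnegative and have sum at most $1$.

Let $g\colon\R\to[0,1]$ equal $0$ up to $\frac38$, equal $1$ from $\frac58$ on, and have slope $4$ in between. We apply $g$ to vectors coordinatewise. Let $\clip_\bp(\by)$ be obtained by moving each $y_i$ to the nearest point of $[p_i-\eps,p_i+\eps]$. Our modified mean output is
\[\psi(\bp)=g(\bp)+\sum_{\by\in\calY}\lambda_\by(\bp)\,\ba_\by(\bp),\qquad\text{where }\ba_\by(\bp)=g(\clip_\bp(\by))-g(\bp).\]
This map is Lipschitz. It is a convex combination of values of $g$ at points $\eps$-close to $\bp$. Since $\eps\le\frac18$, we have $\psi_i=0$ when $p_i\le\frac14$ and $\psi_i=1$ when $p_i\ge\frac34$. So Lemma~\ref{lem:degree} applies.

Almost everywhere, the product rule gives $D\psi=\sum_\by\ba_\by(\nabla\lambda_\by)^{\mathsf T}+\Delta$, where
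\[\Delta=\Bigl(1-\sum_\by\lambda_\by\Bigr)Dg(\bp)+\sum_\by\lambda_\by\,D_\bp\bigl[g(\clip_\bp(\by))\bigr]\]
is diagonal with entries in $[0,4]$. If $p_i\notin[\frac14,\frac34]$, then $\Delta_{ii}$ and coordinate $i$ of every $\ba_\by$ vanish. Row $i$ is then zero, so column $i$ affects no principal minor. Writing $\bb_\by=\nabla'\lambda_\by$, we obtain
\begin{equation}\label{eq:jac}
e_j(D\psi)=e_j\Bigl(\sum_\by\ba_\by\bb_\by^{\mathsf T}+\Delta\Bigr)\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:good}
At almost every good $\bp$, we have $\Delta=0$ and $e_k(D\psi)=0$.
\end{lemma}
\begin{proof}
Let $L$ be a list for $\bp$. Since $\tau\ge\delta$, every $\by$ with $\lambda_\by(\bp)>0$ belongs to $L$, and so $\clip_\bp(\by)=\by$. Also $\sum_\by h_\by\ge1-\delta-k\tau\ge\frac12$, so $\sum_\by\lambda_\by=1$. Exclude the null set on which $|y_i-p_i|=\eps$ for some $i$ and some $\by\in\calY$. Then $\clip_\bp(\by)$ is locally constant in $\bp$ for each $\by$ of positive weight, and hence $\Delta=0$.

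Moreover, $\psi(\bp)$ is a convex combination of at most $k$ points of the finite set $g(\calY)$. So $\psi$ maps the good set into finitely many affine subspaces of dimension less than $k$. The preimage of such a subspace is a level set of $\psi$ followed by the projection onto its orthogonal complement. Thus $D\psi$ has rank less than $k$ almost everywhere on that preimage.
\end{proof}

\begin{lemma}\label{lem:norms}
Let $\Lambda=100\,\eps\sqrt{N\ln4k}$. Almost everywhere, $\sum_\by\norm{\ba_\by}_\infty\norm{\bb_\by}_1\le\Lambda$. For a non-adaptive algorithm, also $\sum_\by\norm{Q\ba_\by}_2\norm{Q^{-1}\bb_\by}_2\le\Lambda$.
\end{lemma}
\begin{proof}
We have $\norm{\ba_\by}_\infty\le4\eps$, and so $\norm{Q\ba_\by}_2\le4\eps\sqrt{2N}$. Almost everywhere, $\bb_\by=(\nabla'h_\by-\lambda_\by\nabla'Z)/Z$, where $Z\ge\frac12$ and $\nabla'Z$ is either $0$ or $\sum_\by\nabla'h_\by$. Hence, in any norm,
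\[\sum_\by\norm{\bb_\by}\le4\sum_\by\norm{\nabla'h_\by}=4\sum_{\by:\,f_\by>\tau}\norm{\nabla'f_\by}.\]
Lemma~\ref{lem:sens} and $\sum_\by f_\by\le1$ now give $\sum_\by\norm{\bb_\by}_1\le16\sqrt{N\ln4k}$ and, in the non-adaptive case, $\sum_\by\norm{Q^{-1}\bb_\by}_2\le16\sqrt{\ln4k}$. Both claims follow because $64\sqrt2<100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First apply Lemma~\ref{lem:degree} with $j=1$. By \eqref{eq:jac} and Lemmas~\ref{lem:good} and~\ref{lem:norms},
\begin{equation}\label{eq:trace}
d=\int e_1(D\psi)\le\Lambda+\int e_1(\Delta)\le\Lambda+4d\rho.
\end{equation}
Since $\rho\le\frac18$, this gives $\Lambda\ge d/2$, that is, $N=\Omega\bigl(\frac{d^2}{\eps^2\log2k}\bigr)$. It also gives $4d\le8\Lambda$.

Next apply Lemma~\ref{lem:degree} with $j=k$. By Lemma~\ref{lem:good}, only exceptional vectors contribute. By \eqref{eq:jac} and Lemmas~\ref{lem:det} and~\ref{lem:norms},
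\[\Bigl(\frac de\Bigr)^k\le k!\binom dk=k!\int e_k(D\psi)\le\rho\,(9\sqrt k\,\Lambda)^k.\]
Hence $\Lambda\ge d/(9e\sqrt k\,\rho^{1/k})$, that is, $N=\Omega\bigl(\frac{d^2}{k\eps^2\rho^{2/k}\log2k}\bigr)$. The two bounds together prove the first claim. For a non-adaptive algorithm, case 2 of Lemma~\ref{lem:det} removes the factor $\sqrt k$ from the last display, which proves the second claim.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\subsection{Proof Overview}
With $N$ tosses, a good random rounding scheme is unstable at $\bp$ with probability about $d/(\eps\sqrt N)$. The non-adaptive algorithm puts $k$ independent schemes in the seed and answers with any one that appears stable. All of them are unstable with probability about $(d/(\eps\sqrt N))^k$.

The adaptive algorithm uses a single coloring. It snaps its estimate to the $k$-dimensional faces of a grid and returns the color found there. A list of size $k$ suffices except near a \emph{junction}, which is a point where $k+1$ colors meet. We deform the coloring so that near a junction it is enough to compare any one of $k$ coins with a threshold. With about $1/r^2$ tosses, this fails only on a $k$-dimensional volume of $O(r)^k$.

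If each face has $J$ junctions, the probability of an exception is then $\binom dkJ\cdot O(r/\eps)^k$. The value $J=k!$ would only recover the non-adaptive bound. Our coloring has $J\le\pi^k\sqrt{k!}$ on average, and this saves a factor of order $(\sqrt{k!})^{2/k}=\Theta(k)$.

\subsection{A Random Coloring}
A \emph{face} is a product of $d$ sets, each of the form $\{n\}$ or $[n,n+1]$ with $n\in\Z$. Coordinates of the second kind are \emph{free}, and a $j$-face has $j$ free coordinates. Let $\phi(t)=\cos^2(\pi t/2)$ for $|t|<1$ and $\phi(t)=0$ otherwise. For $\bv\in\Z^d$ and $\bx\in\R^d$, put
\[w_\bv(\bx)=\prod_{i=1}^d\phi(x_i-v_i).\]
These weights form a product distribution on the vertices of the smallest face containing $\bx$.

Draw an independent exponential variable of mean $1$ for each class of $\Z^d$ modulo $2\Z^d$, and let $E_\bv$ be the variable of the class of $\bv$. The vertices of any one face receive independent variables. The \emph{colors} of $\bx$ are the vectors $\bv$ that maximize $w_\bv(\bx)/E_\bv$. Let $C(\bx)$ be the set of colors of $\bx$, and let $\chi(\bx)$ be the lexicographically first one. Every color of $\bx$ is within distance $1$ of $\bx$.

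\begin{lemma}\label{lem:sep}
For all $\bx,\bx'\in\R^d$, we have $\Pr(\chi(\bx)\ne\chi(\bx'))\le\pi\norm{\bx-\bx'}_2$.
\end{lemma}
\begin{proof}
By subdividing the segment from $\bx$ to $\bx'$, we may assume that both points lie in one $d$-face. Let $w,w'$ be their weights, and let $\beta$ be the total variation distance between $w$ and $w'$. If $w_\bv,w'_\bv>0$, then $\bv$ wins at both points with probability
\[\Bigl(\sum_\bu\max\Bigl\{\frac{w_\bu}{w_\bv},\frac{w'_\bu}{w'_\bv}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{w_\bv,w'_\bv\}}{1+\beta}.\]
Summing over $\bv$, the colors agree with probability at least $\frac{1-\beta}{1+\beta}\ge1-2\beta$. By Cauchy--Schwarz,
\[\beta^2\le\sum_\bv\bigl(\sqrt{w_\bv}-\sqrt{w'_\bv}\bigr)^2=2-2\prod_i\cos\frac{\pi(x_i-x_i')}2\le\frac{\pi^2}4\norm{\bx-\bx'}_2^2.\qedhere\]
\end{proof}

\subsection{Upper Bound for Non-Adaptive Algorithms}
The seed consists of $k$ independent colorings $\chi_1,\ldots,\chi_k$. Let $R_j(\bq)=\frac\eps2\chi_j(2\bq/\eps)$, which is $\frac\eps2$-close to $\bq$. Define
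\[n=\left\lceil\frac{640\,d}{\eps^2\rho^{2/k}}\right\rceil,\qquad T=\left\lceil32\ln\frac{4k}\delta\right\rceil.\]

\begin{algorithm}[ht]
\caption{Non-adaptive algorithm}\label{alg:nonadaptive}
Compute independent empirical means $\hat\bp^{(1)},\ldots,\hat\bp^{(T)}$, each from $n$ tosses per coin\;
\For{$j=1,\ldots,k$}{
  \lIf{some $\by$ equals $R_j(\hat\bp^{(t)})$ for at least $3T/4$ values of $t$}{\Return $\by$}
}
\Return $\bot$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Algorithm~\ref{alg:nonadaptive} makes $dnT$ tosses, as required. Fix $\bp$, and let $\hat\bp$ denote one empirical mean. Call $R_j$ \emph{stable} if $\Pr(R_j(\hat\bp)\ne R_j(\bp))\le\frac18$, where the probability is over the tosses. We have $\EE\norm{\hat\bp-\bp}_2\le\frac12\sqrt{d/n}$. By Lemma~\ref{lem:sep} and Markov's inequality, $R_j$ is unstable with probability at most $\frac{8\pi}\eps\sqrt{d/n}\le\rho^{1/k}$. So some $R_j$ is stable with probability at least $1-\rho$. Fix a seed for which this holds, and let
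\[L=\{\by:\Pr(R_j(\hat\bp)=\by)>\tfrac12\text{ for some }j\}.\]
Clearly $|L|\le k$. If $|y_i-p_i|>\eps$, then $R_j(\hat\bp)=\by$ forces $|\hat p_i-p_i|>\frac\eps2$. By Chebyshev's inequality this has probability at most $\frac1{n\eps^2}<\frac12$. So every element of $L$ is $\eps$-close to $\bp$.

By Hoeffding's inequality, a stable $R_j$ fails the test with probability at most $e^{-T/32}$. For each $j$, consider the finitely many values of $R_j(\hat\bp)$ that have probability at most $\frac12$. Merge them into groups for as long as some two groups have total mass at most $\frac12$. At most three groups remain, and each receives $3T/4$ votes with probability at most $e^{-T/8}$. Therefore $\Pr(Y\notin L)\le e^{-T/32}+3ke^{-T/8}\le\delta$.
\end{proof}

\subsection{Counting and Straightening the Junctions}
Let $X$ be the union of all $k$-faces. A \emph{junction} is a point $\bz\in X$ with $|C(\bz)|\ge k+1$.

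\begin{lemma}\label{lem:count}
Almost surely, $C(\bx)$ is affinely independent for every $\bx\in X$. In particular, each junction has exactly $k+1$ colors and lies in the relative interior of a $k$-face. The expected number of junctions in a $k$-face is at most $\pi^k\sqrt{k!}$.
\end{lemma}
\begin{proof}
Identify a $j$-face with $[0,1]^j$. On its relative interior, use the coordinates $q_i=\sin^2(\pi x_i/2)$ and $\theta_i=\ln\frac{q_i}{1-q_i}$, so that $\theta$ ranges over $\R^j$. For $\bv\in\{0,1\}^j$,
\begin{equation}\label{eq:logit}
\ln w_\bv=\langle\bv,\theta\rangle-\sum_i\ln(1+e^{\theta_i}).
\end{equation}
Thus the colors are the maximizers of $\langle\bv,\theta\rangle-\ln E_\bv$. A tie among an affinely dependent set of vertices forces a fixed nontrivial linear relation among their values $\ln E_\bv$, which has probability zero. This proves the first claim.

Now let $j=k$. For a collection $\sigma$ of $k+1$ vertices, let $V(\sigma)$ be the absolute determinant of the matrix with rows $(1,\bv)$, $\bv\in\sigma$. If $V(\sigma)\ne0$, then by \eqref{eq:logit} the map $(\theta,t)\mapsto(tw_\bv)_{\bv\in\sigma}$ is a diffeomorphism from $\R^k\times(0,\infty)$ onto $(0,\infty)^{k+1}$. Its absolute Jacobian is $V(\sigma)\,t^k\prod_{\bv\in\sigma}w_\bv$.

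Hence exactly one pair $(\theta,t)$ satisfies $E_\bv=tw_\bv$ for all $\bv\in\sigma$. This point is a junction with color set $\sigma$ exactly when $E_\bv>tw_\bv$ for all other vertices of the face. The exponential densities for $\sigma$ and the tail probabilities for the other vertices multiply to $e^{-t\sum_\bv w_\bv}=e^{-t}$. So $\sigma$ gives a junction with probability
\[V(\sigma)\int_{\R^k}\int_0^\infty t^ke^{-t}\prod_{\bv\in\sigma}w_\bv\,dt\,d\theta=k!\,V(\sigma)\int_{\R^k}\prod_{\bv\in\sigma}w_\bv\,d\theta.\]
Let $\bv_0,\ldots,\bv_k$ be independent vertices drawn from $w$. Summing over the unordered sets $\sigma$, the expected number of junctions is
\[\frac1{k+1}\int_{\R^k}\EE\,V(\bv_0,\ldots,\bv_k)\,d\theta.\]
Subtracting multiples of the first column replaces each row by $(1,\bv_l-\bq)$. The rows are independent, and distinct entries of a row are now orthogonal random variables. All cross terms in the expansion of the squared determinant vanish in expectation, so $\EE V^2=(k+1)!\prod_iq_i(1-q_i)$. Finally, $d\theta_i=dq_i/(q_i(1-q_i))$. By Cauchy--Schwarz, the expected number of junctions is at most
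\[\frac{\sqrt{(k+1)!}}{k+1}\left(\int_0^1\frac{dq}{\sqrt{q(1-q)}}\right)^k\le\pi^k\sqrt{k!}.\qedhere\]
\end{proof}

We next align each junction with the coordinate axes. We use the disc theorem \cite[Chapter 8, Theorem 3.1]{Hir76} in the following form. Let $\varphi$ be a smooth map defined near $\bz\in\R^k$, with $\varphi(\bz)=\bz$ and $\det D\varphi(\bz)>0$. For every open ball around $\bz$, some diffeomorphism of $\R^k$ equals $\varphi$ near $\bz$ and equals the identity outside that ball.

\begin{lemma}\label{lem:straight}
For $1\le k\le d$ there are a number $\gamma\in(0,\frac14)$, a $2\Z^d$-periodic set of points of $X$ called junctions, and, for each $\bx\in X$, a nonempty set $C'(\bx)$ of vertices of the smallest face containing $\bx$, with the following properties.
\begin{enumerate}
\item There are at most $2^d\binom dk\pi^k\sqrt{k!}$ junctions modulo $2\Z^d$. Distinct junctions are more than $10\gamma$ apart.
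\item For each junction $\bz$, all points of $X$ within $5\gamma$ of $\bz$ lie in the relative interior of one $k$-face. Let $I$ be its set of free coordinates. There are vertices $\bv_l$ of this face, indexed by $l\in I\cup\{0\}$, such that every such point $\bx$ satisfies
\[C'(\bx)=\{\bv_l:\xi_l=\max\nolimits_m\xi_m\},\qquad\text{where }\xi_0=0\text{ and }\xi_i=x_i-z_i\text{ for }i\in I.\]
\item If $\bx\in X$ is more than $4\gamma$ from every junction, then the union of $C'(\bx')$ over all $\bx'\in X$ within $\gamma$ of $\bx$ has at most $k$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $2^d\binom dk$ faces of dimension $k$ modulo $2\Z^d$. By Lemma~\ref{lem:count}, we can fix values $E_\bv$ for which affine independence holds and the number of junctions is at most the bound in item 1.

Let $\bz$ be a junction, and name its colors $\bv_l$, $l\in I\cup\{0\}$. No other colors occur near $\bz$. On the relative interior of its face, which we view as a subset of $\R^I$, define
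\[G_i(\bx)=\ln\frac{w_{\bv_i}(\bx)}{E_{\bv_i}}-\ln\frac{w_{\bv_0}(\bx)}{E_{\bv_0}}\qquad(i\in I).\]
By \eqref{eq:logit} and affine independence, $G$ is an invertible affine function of $\theta$, and $G(\bz)=0$. Exchanging the names of two colors reverses the sign of $\det DG$, so we may assume that this sign is positive. The disc theorem gives a diffeomorphism that is supported in a small ball around $\bz$ and equals $\bx\mapsto G^{-1}(\bx-\bz)$ near $\bz$.

Make these choices periodically, with disjoint balls interior to their faces. Together they define a homeomorphism $H$ of $X$ that fixes every junction and preserves every face. Put $C'=C\circ H$. There is $b\in(0,\frac12)$ such that junctions are more than $2b$ apart and item 2 holds with $b$ in place of $5\gamma$. Items 1 and 2 then hold for every $\gamma\le b/5$.

For item 3, first suppose that $4\gamma<\norm{\bx-\bz}_\infty<b/2$ for some junction $\bz$. The largest and smallest of the numbers $\xi_l$ differ by more than $4\gamma$. So a color with the smallest $\xi_l$ does not occur within $\gamma$ of $\bx$, and at most $k$ colors do.

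The remaining points are at least $b/2$ from every junction, and they form a compact set modulo $2\Z^d$. The color classes $\{\bx:\bv\in C'(\bx)\}$ are closed and locally finite. So each remaining point has a neighborhood in $X$ with at most $k$ colors. By compactness, a single radius $\gamma\in(0,b/5]$ works for all of them.
\end{proof}

\subsection{Upper Bound for Adaptive Algorithms}
At a junction, the algorithm only needs to find one coin whose bias differs from its threshold. We do this by sampling at several scales, an idea that goes back to Levin \cite{Lev87}.

\begin{lemma}\label{lem:search}
Let $\bq\in\R^k$, $0<r\le1/\sqrt k$ and $\delta\in(0,\frac12]$. There is a procedure on $k$ coins that makes $O(r^{-2}\log\frac k\delta\log\frac1\delta)$ tosses and has the following guarantee. If $\norm{\bp-\bq}_1>9kr$, then with probability at least $1-\delta$ it returns either $(i,+)$ with $p_i>q_i$ or $(i,-)$ with $p_i<q_i$.
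\end{lemma}
\begin{proof}
For each level $l=0,\ldots,\lceil\log_8k\rceil$, draw $8^l\lceil\ln\frac2\delta\rceil$ independent uniform indices. Let $m=O(k\log\frac1\delta)$ be the total number drawn. For an index $i$ drawn at level $l$, compute an empirical mean $\hat p_i$ from $\lceil2(4^lr)^{-2}\ln\frac{4m}\delta\rceil$ tosses. Return $(i,\sign(\hat p_i-q_i))$ for any draw with $|\hat p_i-q_i|\ge4^lr/2$, and return $\bot$ if there is none. Apart from rounding, the costs of the levels decrease geometrically. Rounding adds at most $m$ tosses, and $k\le r^{-2}$, so the total is as claimed.

By Hoeffding's inequality, with probability at least $1-\delta/2$ every estimate at every level $l$ has error less than $4^lr/2$. In that case any returned sign is correct, and any draw with $|p_i-q_i|\ge4^lr$ passes the test. For some level $l$, at least $8^{-l}k$ indices satisfy $|p_i-q_i|\ge4^lr$. Otherwise no index satisfies this at the top level, and
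\[\norm{\bp-\bq}_1\le kr+\sum_{l\ge0}8^{-l}k\cdot4^{l+1}r=9kr.\]
That level misses all such indices with probability at most $\delta/2$.
\end{proof}

Fix the objects of Lemma~\ref{lem:straight}, which depend only on $d$ and $k$. For $\rho\in(0,1)$, define
\[r=\frac{\eps\sqrt k\,\rho^{1/k}}{512\,d},\qquad\eta=\frac{\rho^{1/(k+1)}}{4d},\qquad n_0=\left\lceil\frac{\ln(4d/\delta)}{2(\eps\gamma\eta)^2}\right\rceil.\]
Let $\Sigma\colon\R\to\R$ equal $n$ on $[n-\frac{1-\eta}2,n+\frac{1-\eta}2]$ for each $n\in\Z$, and interpolate linearly between these intervals. It is nondecreasing and $\frac1\eta$-Lipschitz, and every non-integer has a unique preimage. We apply it coordinatewise. The seed is a uniform shift $\bu\in[0,2)^d$.

\begin{algorithm}[ht]
\caption{Adaptive algorithm}\label{alg:adaptive}
Toss each coin $n_0$ times to get $\hat\bp$, and set $\hat\bx\gets\Sigma(\hat\bp/\eps+\bu)$\;
\lIf{$\hat\bx\notin X$}{\Return $\bot$}
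\eIf{no junction is within $3\gamma$ of $\hat\bx$}{
  Let $\bv$ be the lexicographically first element of $C'(\hat\bx)$\;
}{
  Let $\bz$ be that junction, with free coordinates $I$ and vertices $\bv_l$\;
  Run Lemma~\ref{lem:search} on the coins in $I$ with $q_i=\eps(\Sigma^{-1}(z_i)-u_i)$ and parameters $r,\delta/2$\;
  On $(i,+)$ set $\bv\gets\bv_i$, on $(i,-)$ set $\bv\gets\bv_0$, and on $\bot$ \Return $\bot$\;
}
\Return $\eps(\bv-\bu)$\;
\end{algorithm}

Fix $\bp$, and write $\bt=\bp/\eps+\bu$ and $\bx=\Sigma(\bt)$. Call the seed \emph{unlucky} if one of the following holds.
\begin{enumerate}
\item[(a)] More than $k$ coordinates of $\bt$ are within $\eta$ of $\Z+\frac12$.
\item[(b)] Some junction $\bz$, with free coordinates $I$, satisfies $|t_i-z_i|\le\frac12$ for all $i\notin I$ and $\sum_{i\in I}|t_i-\Sigma^{-1}(z_i)|\le9kr/\eps$.
\end{enumerate}

\begin{lemma}\label{lem:unlucky}
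The seed is unlucky with probability at most $\rho$.
\end{lemma}
\begin{proof}
The vector $\bt$ is uniform modulo $2\Z^d$. Event (a) has probability at most $(2d\eta)^{k+1}\le\rho/2$. For one junction, the vectors $\bt$ described in (b) have volume $(18kr/\eps)^k/k!$. By item 1 of Lemma~\ref{lem:straight} and $k!\ge(k/e)^k$, event (b) has probability at most
\[\binom dk\pi^k\sqrt{k!}\,\frac{(18kr/\eps)^k}{k!}\le\frac{(18\pi dkr/\eps)^k}{(k!)^{3/2}}\le\left(\frac{256\,dr}{\eps\sqrt k}\right)^k\le\frac\rho2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:lucky}
If the seed is not unlucky, then $\bp$ is good.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $\norm{\hat\bp-\bp}_\infty\le\eps\gamma\eta$ with probability at least $1-\delta/2$. Assume this event, so that $\norm{\hat\bx-\bx}_\infty\le\gamma$.

Define a face $F$ from $\bt$ as follows. If $t_i$ is within $\eta$ of $n+\frac12$ for an integer $n$, its $i$th factor is $[n,n+1]$. Otherwise its $i$th factor is the integer nearest to $t_i$. Since (a) fails, $F$ has dimension at most $k$. Since $\gamma\eta<\eta/2$, both $\bx$ and $\hat\bx$ lie in $F\subseteq X$. Every vertex $\bv$ of $F$ is within $\frac12+\eta<1$ of $\bt$, so $\eps(\bv-\bu)$ is $\eps$-close to $\bp$.

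In the first branch, the algorithm picks a vertex of $F$. In the second branch, $\hat\bx$ is in the relative interior of the $k$-face of $\bz$, so that face is $F$. In particular, $|t_i-z_i|\le\frac12$ for $i\notin I$. Since (b) fails, $\sum_{i\in I}|p_i-q_i|>9kr$. The search therefore returns a correct sign with probability at least $1-\delta/2$. Assume this event too. It remains to show that $\bv$ lies in a set of at most $k$ vertices determined by $\bx$.

If $\bx$ is more than $4\gamma$ from every junction, the first branch is taken, and item 3 of Lemma~\ref{lem:straight} gives such a set.

Otherwise a unique junction $\bz$ is within $4\gamma$ of $\bx$. Then $\hat\bx$ is within $5\gamma$ of $\bz$ and is not within $3\gamma$ of any other junction. So in either branch, $\bv$ is one of the $k+1$ vertices $\bv_l$ of $\bz$. Define the numbers $\xi_l$ from $\bx$ as in Lemma~\ref{lem:straight}, and fix an index $l^*$ minimizing $\xi_l$. We claim that $l^*$ is never selected.
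\begin{itemize}
\item In the first branch, $\norm{\hat\bx-\bz}_\infty>3\gamma$, so $\norm{\bx-\bz}_\infty>2\gamma$ and $\max_l\xi_l-\xi_{l^*}>2\gamma$. Passing from $\bx$ to $\hat\bx$ changes each $\xi_l$ by at most $\gamma$. So $l^*$ is not a maximizer at $\hat\bx$.
\item In the second branch, $p_i-q_i$ has the same sign as $\xi_i$. The answer $(i,+)$ selects $i$ and implies $\xi_i>\xi_0$. The answer $(i,-)$ selects $0$ and implies $\xi_0>\xi_i$. In neither case is the selected index a minimizer.
\end{itemize}
This leaves at most $k$ vertices, and the two assumed events fail with total probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
By Lemmas~\ref{lem:unlucky} and~\ref{lem:lucky}, Algorithm~\ref{alg:adaptive} is $(k,\eps,\delta,\rho)$-list replicable. Since $k\le d$, we have $r\le1/\sqrt k$, as Lemma~\ref{lem:search} requires. The number of tosses is
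\[O\left(\frac{d^2}{k\,\eps^2\rho^{2/k}}\log\frac k\delta\log\frac1\delta\right)+O\left(\frac{d^3}{\gamma^2\eps^2\rho^{2/(k+1)}}\log\frac d\delta\right).\]
The number $\gamma$ depends only on $d$ and $k$, and $\frac2{k+1}<\frac2k$. So the first term dominates for all $k\le d$ once $\rho$ is below a threshold depending only on $d$.
\end{proof}

When $k=d$, the set $I$ contains every coin, so the tosses of Algorithm~\ref{alg:adaptive} can be allocated from private randomness alone. The second bound of Theorem~\ref{thm:lower} therefore does need the allocation to be the same in all runs with a given seed.

\section{Conclusion}
Lists of size $k\le d$ are achievable outside an exceptional fraction $\rho$ of bias vectors or seeds, and their non-adaptive price is $\widetilde\Theta\bigl(\frac{d^2}{\eps^2\rho^{2/k}}\bigr)$. For small $\rho$, the adaptive price is $\widetilde\Theta\bigl(\frac{d^2}{k\eps^2\rho^{2/k}}\bigr)$. Together with \cite{CBPV26}, this describes the cost of every list size from $1$ to $2^d$ up to logarithmic factors.

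\paragraph{Open Problems.}
The threshold $\rho_0(d)$ comes from a compactness argument, and we give no explicit value for it. Above this threshold, our adaptive bounds differ by a factor of $\widetilde O(\min\{k,\rho^{-2/k}\})$. We do not know whether the first bound of Theorem~\ref{thm:lower} is attained for every $\rho$ up to powers of $\log(k/\delta)$.

\appendix
\section{Expected Sample Complexity}\label{app:expected}
We prove Theorem~\ref{thm:expected}. Here the number of tosses is a random variable $T$ with no fixed upper bound.

\subsection{Lists of Size Two}
Consider a $(2,\eps,\delta,0)$-list replicable algorithm. Let $\beta_N=\Pr(T>N)$, where the probability is over a uniform $\bp$, the seed $s$, and the run. Modify the algorithm to return $\bot$ if it would exceed $N$ tosses.

By Markov's inequality, the pairs $(\bp,s)$ with $\Pr(T>N\mid\bp,s)>\frac1{16}$ have measure at most $16\beta_N$. So for some seed, the modified algorithm is $(2,\eps,\frac18,16\beta_N)$-list replicable on average. Theorem~\ref{thm:lower} with $k=2$ gives
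\[\beta_N=\Omega\left(\min\left\{1,\frac{d^2}{\eps^2N}\right\}\right).\]
Hence $\EE T=\sum_{N\ge0}\beta_N=\infty$.

\subsection{Lists of Size Three}
We race three copies of the shifted-grid procedure of \cite{CBPV26}, with its limit on the number of rounds removed. One copy works as follows. Its seed is a uniform $U\in[0,\eps)$, and it rounds with $R_U(x)=\eps\lfloor(x+U)/\eps\rfloor$. For $j\ge1$, let
\[\alpha_j=\frac{\eps}{2^{j+1}},\qquad n_j=\left\lceil\frac1{2\alpha_j^2}\ln\frac{12dj^2}\delta\right\rceil.\]
In round $j$, it estimates each undecided coin from $n_j$ fresh tosses. If $\hat p_i+U$ is more than $2\alpha_j$ from $\eps\Z$, then coin $i$ is decided with value $R_U(\hat p_i)$. The copy halts when all coins are decided.

Run three independent copies, alternating their tosses, and return the answer of the first to halt. By Hoeffding's inequality, all estimates in all copies are within their radii $\alpha_j$, except with probability at most $3\sum_j\frac\delta{6j^2}<\delta$. On this event, any answer equals $R_U(\bp)$ for one of the three shifts, and each of these three vectors is $\eps$-close to $\bp$.

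To bound the cost, imagine drawing the tosses of all rounds in advance, independently of $U$. A given coin is undecided after round $j$ with probability at most $4\alpha_j/\eps=2^{1-j}$. For an integer $l\ge0$, put $J=\lceil\log_22d\rceil+l$. A copy runs beyond round $J$ with probability at most $2^{-l}$. Its first $J$ rounds have expected cost at most
\[d\sum_{j\le J}2^{2-j}n_j\le2^l(l+1)B,\qquad\text{for some }B=O\left(\frac{d^2}{\eps^2}\log\frac d\delta\right)\text{ independent of }l.\]
By Markov's inequality, one copy needs more than $4^l(l+1)B$ tosses with probability at most $2^{1-l}$. All three do so with probability at most $8^{1-l}$. Therefore
\[\EE T\le3B+3B\sum_{l\ge0}4^{l+1}(l+2)\,8^{1-l}=O(B).\]
In particular, for every $\bp$ and almost every seed, the algorithm halts almost surely. It is therefore $(3,\eps,\delta,0)$-list replicable, which completes the proof of Theorem~\ref{thm:expected}.

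\end{document}
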